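# Image inpainting beyond the parabolic scale: orthonormal bases for curves crossing a horizontal gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Labate and Rodriguez Ayllon obtained guarantees for $\ell^1$ inpainting with shearlets when a horizontal strip of width $o(2^{-j})$ is removed from a curvilinear singularity at frequency $2^{2j}$. We determine how far this width can be increased by changing the representation system. For every $0<\alpha\le1$ we construct an orthonormal basis of band-limited Schwartz functions in which $\ell^1$ minimization fills horizontal strips of half-width between $2^{-2j}$ and $2^{-\alpha j}$. This holds for all smooth closed curves in a fixed square that cross the strip transversally with smooth nonzero density. The basis depends only on $\alpha$, and the $L^2$ error is small relative to the missing part itself. For $C^m$ curves, $m\ge2$, the construction reaches any prescribed half-width $o(2^{-2j/m})$ that is at least $2^{-2j}$. No Parseval frame whose analysis operator is continuous from the Schwartz class to $\ell^1$ can go further stably and uniformly. The proof uses no sparsity: the minimization computes geometric medians that extrapolate the phase of the image.

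*Keywords:* Inpainting; $\ell^1$ minimization; Orthonormal bases; Curvilinear singularities; Geometric median.

## 1. Introduction

Inpainting is the task of filling in a region of an image from the data around it. A widely used approach selects, among all images that agree with the data, one whose coefficients in a fixed system have the least $\ell^1$ norm [6]. A basic question is how wide a gap this procedure can close.

King, Kutyniok and Zhuang [10] made the question precise. Their image is the component at frequency $2^{2j}$ of a line singularity, from which a strip of half-width $h_j$ is removed. They proved asymptotic recovery if $h_j=o(2^{-2j})$ for wavelets and if $h_j=o(2^{-j})$ for shearlets. By lengthening the shearlets, Genzel and Kutyniok [7] reached $2^{-\alpha j}$ for every $\alpha>0$, again for a straight line; see also [4]. Curved singularities were treated by Guo, Labate and Rodriguez Ayllon [8]. Their $\ell^1$ guarantees have the same rates as in [10], with a slightly modified masking operator in the shearlet case. To our knowledge, no $\ell^1$ guarantee beyond $o(2^{-j})$ has been published for curved singularities in this model, for any frame.

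These $\ell^1$ results are derived from clustered sparsity [5], and they share one picture: a few elements lie along the singularity and reach across the gap. For a curved singularity this picture ends at $2^{-j}$, because a longer arc leaves its tangent by more than the wavelength $2^{-2j}$. In approximation theory the analogous obstruction is a theorem: no other scaling of curvelets improves on the parabolic one for curved edges [15]. One might therefore expect $2^{-j}$ to be the limit of $\ell^1$ inpainting, at least for systems without redundancy.

In this paper, we show that it is not. For curves that cross a horizontal strip transversally, every exponent $\alpha>0$ is attained by an *orthonormal basis* that depends neither on the curve nor on the position of the strip. The algorithm is unchanged. What limits the width is the smoothness of the curve, and we find the exact rate for stable, uniform recovery of $C^m$ curves.

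The idea is as follows. After localization in the horizontal variable, a curve $x_1=\gamma(x_2)$ becomes a family of chirps $e^{-2\pi\mathrm i\omega\gamma(s)}$. Since the $m$-th differences of $\gamma$ are small, a value of the chirp is nearly a monomial in $m$ distant values. We construct linear forms in those values whose geometric median is this monomial. If the basis contains the differences between the missing value and these forms, then minimizing the $\ell^1$ norm evaluates the monomial. To make the system orthonormal we add fine-scale components, placed far enough away that the data determine them.

Several ingredients are classical. Removing a polynomial phase by products of shifted samples is the principle of the polynomial-phase transform [13], and finite differences are used to test and correct polynomials in [14]. The robustness of the geometric median is familiar in statistics [11]. The orthonormalization uses Halmos's unitary dilation [9], and local trigonometric bases in the frequency domain appear in [12].

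The main results are stated in Section 2, and Section 3 collects three lemmas. Section 4 solves a one-dimensional problem. Section 5 constructs the basis in the plane and proves the theorems.

### 1.1. Notation and basic definitions

Functions are complex valued, and $\hat f(\xi)=\int f(x)e^{-2\pi \mathrm i\xi\cdot x}dx$. We write $X\lesssim Y$ for $X\le CY$, and $X\simeq Y$ if also $Y\lesssim X$. Throughout, $m\ge2$ is an integer and $N=2^{2j}$.

For a Parseval frame $F$, let $F^*f$ be the coefficient sequence of $f$, so that $\|f\|_2\le\|F^*f\|_1$. We call $F$ *tempered* if $F^*$ maps the Schwartz class continuously into $\ell^1$.

Fix a missing set $\mathcal M$ and a function $f$ with $\|F^*f\|_1<\infty$. A function $R\in L^2$ is *admissible* if $R=f$ outside $\mathcal M$. It is an *$\varepsilon$-minimizer* for $f$ if, in addition, $\|F^*R\|_1\le\|F^*R'\|_1+\varepsilon$ for all admissible $R'$. Minimizers ($\varepsilon=0$) exist by weak compactness and Fatou's lemma. By the triangle inequality,
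$$R \text{ is an $\varepsilon$-minimizer for } f\ \Longrightarrow\ R+v\text{ is an $(\varepsilon+2\|F^*v\|_1)$-minimizer for } f+v. \tag{1}$$

### 1.2. Multiscale representations: Meyer wavelets and local cosines

In the vertical variable we start from the Meyer basis of $L^2(\mathbb R)$ [3]. It consists of $\varphi_p=\varphi(\cdot-p)$ and $\psi_{r,p}=2^{r/2}\psi(2^r\cdot-p)$, with $r\ge0$ and $p\in\mathbb Z$. Their *centers* are $p$ and $2^{-r}p$. Both generators are Schwartz functions, and
$$\hat\varphi=1\text{ on }[-\tfrac13,\tfrac13],\qquad \operatorname{supp}\hat\varphi\subset[-\tfrac23,\tfrac23],\qquad\operatorname{supp}\hat\psi\subset\{\tfrac13\le|\xi|\le\tfrac43\}.$$
We identify $f$ with the pair $(c,y)$ of its scaling and wavelet coefficients. If $\operatorname{supp}\hat f\subset[-\frac13,\frac13]$, then $c_p=f(p)$ and $y=0$. Since $\psi$ has a Schwartz primitive, integration by parts gives $\sum_p|\langle f,\psi_{r,p}\rangle|\lesssim2^{-r/2}\operatorname{Var}(f)$. Hence
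$$\|c\|_1+\|y\|_1\lesssim\|f\|_{BV}:=\|f\|_1+\operatorname{Var}(f).\tag{2}$$

In the horizontal variable we use local cosines in frequency. Let *shell* $0$ be $[-1,1]$ and, for $i\ge1$, let shell $i$ be $\{4^{i-1}\le|\xi|\le4^i\}$. Divide shell $i$ into cells $[\omega_k,\omega_k+b]$ of length $b=b_i=2^{\lfloor i/m\rfloor}$. Adjacent cells have lengths within a factor of two.

By the Coifman–Meyer theorem [1, 2], there are smooth windows $\beta_k$, supported in $[-\frac12,\frac32]$ and taken from a finite set, such that
$$\hat e_{k,l}(\xi)=\sqrt{\tfrac2b}\;\beta_k\Big(\frac{\xi-\omega_k}{b}\Big)\cos\Big(\pi\big(l+\tfrac12\big)\frac{\xi-\omega_k}b\Big)e^{4\pi\mathrm i\xi},\qquad l\ge0,$$
defines an orthonormal basis of $L^2(\mathbb R)$. The last factor is a translation. It moves one of the two bumps of $e_{k,l}$ away from $[-1,1]$. In shell $i$, the support of $\hat e_{k,l}$ lies in $|\xi|\le2\cdot4^i$, and also in $|\xi|\ge4^{i-1}/2$ if $i\ge1$.

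Fourier inversion gives
$$e_{k,l}(x)=\sqrt{b/2}\;e^{2\pi\mathrm i\omega_k(x+2)}\sum_\pm\check\beta_k\big(b(x+2)\pm\tfrac{2l+1}4\big).$$
Thus $\overline{e_{k,l}(x)}=e^{-2\pi\mathrm i\omega_kx}E_{k,l}(x)$, where
$$|E_{k,l}(x)|+b^{-1}|E_{k,l}'(x)|\lesssim\sigma_{k,l}(x):=b^{1/2}\Big(1+\big|\,b|x+2|-\tfrac{2l+1}4\big|\Big)^{-2}.\tag{3}$$
These majorants satisfy
$$\sigma_{k,l}(x)\le\sigma_{k,l}(x')(1+b|x-x'|)^2\qquad(x,x'\in\mathbb R),\tag{4}$$
$$\sum_l\sigma_{k,l}(x)\sigma_{k,l}(x')\lesssim b\,(1+b|x-x'|)^{-2}\qquad(x,x'\in[-1,1]).\tag{5}$$
The *slices* of $f\in L^2(\mathbb R^2)$ are the functions $f_{k,l}(s)=\int f(x_1,s)\overline{e_{k,l}(x_1)}\,dx_1$.

## 2. Main results

### 2.1. Mathematical model of inpainting

We use the filters of [8]. Let $W\in C_c^\infty(\mathbb R^2)$ be supported in $[-\frac12,\frac12]^2\setminus(-\frac1{16},\frac1{16})^2$, with $\sum_{j\in\mathbb Z}|W(2^{-2j}\xi)|^2=1$ for $\xi\ne0$. For a finite measure $\mathcal T$, define $\widehat{\mathcal T_j}=W(2^{-2j}\cdot)\widehat{\mathcal T}$. The missing set at scale $j$ is
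$$\mathcal M_j=\{x\in\mathbb R^2:|x_2-t|\le h_j\}.$$

For $\Lambda\ge1$, let $\mathcal C^m_t(\Lambda)$ be the class of measures supported in $[-1,1]^2$, of total variation at most $\Lambda$, whose restriction to the strip $|x_2-t|<1/\Lambda$ has the form
$$\phi\mapsto\sum_{\nu=1}^{P}\int\phi(\gamma_\nu(s),s)\,g_\nu(s)\,ds.$$
Here we require
$$P,\ \|\gamma_\nu\|_{C^m},\ \|g_\nu\|_{C^1}\le\Lambda,\qquad|\gamma_\nu|\le1,\qquad|g_1(t)|\ge1/\Lambda,$$
and $|\gamma_\nu(t)-\gamma_{\nu'}(t)|\ge1/\Lambda$ for $\nu\ne\nu'$. No condition is imposed on the curvature.

In [8, 10] the error is divided by $\|\mathcal T_j\|_2$. For our class, Lemma 2 shows that this quotient tends to zero whenever $h_j\to0$, even if the gap is left blank. We therefore use the larger quantity
$$\operatorname{err}(R_j)=\frac{\|R_j-\mathcal T_j\|_2}{\|\mathbb 1_{\mathcal M_j}\mathcal T_j\|_2},$$
which equals $1$ for a blank gap.

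**Theorem 1.** *Let $0<\alpha\le1$ and $m=\lceil3/\alpha\rceil$. There is a tempered orthonormal basis $\Theta$ of $L^2(\mathbb R^2)$, consisting of band-limited Schwartz functions and depending only on $\alpha$, with the following property.*

*Let $\mathcal T$ be a measure with smooth density on a smooth simple closed curve in $[-1,1]^2$. Assume that the curve meets the line $x_2=t$ transversally and that the density is nonzero at some intersection point. If $2^{-2j}\le h_j\le2^{-\alpha j}$, then all minimizers $R_j$ for $\mathcal T_j$ satisfy*
$$\operatorname{err}(R_j)=O\big(2^{-j/(8m+10)}\big).$$

**Theorem 2.** *Let $m\ge2$ and $H_j=o(2^{-2j/m})$. There is a tempered orthonormal basis $\Theta$ of band-limited Schwartz functions, depending only on $m$ and $(H_j)$, with the following property. If $\mathcal T\in\mathcal C^m_t(\Lambda)$, $2^{-2j}\le h_j\le H_j$, and $R_j$ is an $\varepsilon_j$-minimizer for $\mathcal T_j$ with $\varepsilon_j\to0$, then*
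$$\operatorname{err}(R_j)\to0.$$
*For each $\Lambda$, the convergence is uniform in $t$ and $\mathcal T$.*

**Theorem 3.** *Let $F$ be any tempered Parseval frame of $L^2(\mathbb R^2)$, and let $m\ge2$ and $t=0$. Suppose that $h_j\to0$ and $h_j\ne o(2^{-2j/m})$. Then there are $\Lambda$, $c>0$, and a sequence $\varepsilon_j$ that is $O(2^{-Mj})$ for every $M$, such that the following holds for infinitely many $j$. For some $\mathcal T\in\mathcal C_0^m(\Lambda)$, depending on $j$ and carried by a smooth closed curve of nonvanishing curvature, there is an $\varepsilon_j$-minimizer $R_j$ for $\mathcal T_j$ with $\operatorname{err}(R_j)\ge c$.*

**Remark 1.** Theorem 1 gives for curved singularities the range of exponents that [7] gives for a straight line. In Theorem 2, the case $m=2$ is the shearlet rate of [8], and each further derivative improves it. By (1), Theorem 2 also covers noise that is small in the norm $\|\Theta^*\cdot\|_1$, which is how noise is measured in [10]. Theorem 3, proved by a standard two-point argument, shows that the condition on $H_j$ cannot be weakened.

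The basis is designed for horizontal strips, and we make no claim about curves tangent to the strip. The constants are large, and we do not propose $\Theta$ as a practical replacement for shearlets.

## 3. Useful technical results

Put $\kappa_\mu=(-1)^{\mu-1}\binom m\mu$ for $1\le\mu\le m$. Then $\sum_\mu\kappa_\mu=1$, and the usual bound for $m$-th differences reads
$$\Big|\gamma(s)-\sum_{\mu=1}^m\kappa_\mu\gamma(s+\mu\ell)\Big|\le\ell^m\|\gamma^{(m)}\|_\infty.\tag{6}$$
Let $\tau=(\tau_2,\dots,\tau_m)$ range over the torus $|\tau_\mu|=1$, with normalized Haar measure, and write $\tau^{-\kappa}=\prod_{\mu\ge2}\tau_\mu^{-\kappa_\mu}$. The first lemma represents a monomial as a geometric median of linear forms.

**Lemma 1.** *There are $w>0$ and $\eta\ne0$, depending only on $m$, such that the linear forms*
$$X_\tau(z)=\eta^{-1}\tau^{-\kappa}\Big(z_1+w\sum_{\mu=2}^m\tau_\mu z_\mu\Big),\qquad z\in\mathbb C^m,$$
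*have the following property. Let $A\in\mathbb C$, let $z_\mu=Ae^{2\pi\mathrm i\vartheta_\mu}$ with $\vartheta_\mu$ real, and put $A'=A\exp(2\pi\mathrm i\sum_\mu\kappa_\mu\vartheta_\mu)$. Then, for all $\zeta\ne A'$,*
$$\int\big(|\zeta-X_\tau(z)|-|A'-X_\tau(z)|\big)\,d\tau\gtrsim\frac{|\zeta-A'|^2}{|A|+|\zeta-A'|},$$
*with a constant depending only on $m$.*

**Proof.** Set $Z=\sum_{\mu\ge2}\tau_\mu$, $Y_w(\tau)=\tau^{-\kappa}(1+wZ)$ and $\Xi_w(\zeta)=\int|\zeta-Y_w|\,d\tau$. The function $\Xi_w$ is convex, and it is jointly smooth near $(w,\zeta)=(0,0)$.

Since $Y_0$ is uniformly distributed on the unit circle, $\Xi_0$ has gradient zero and Hessian $\frac12\mathrm{Id}$ at the origin. By the implicit function theorem, for small $w$ the function $\Xi_w$ has a critical point $\eta$ near $0$ with positive definite Hessian. Convexity then gives
$$\Xi_w(\zeta)-\Xi_w(\eta)\gtrsim\min(|\zeta-\eta|^2,|\zeta-\eta|),\qquad\zeta\in\mathbb C.\tag{7}$$

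To see that $\eta\ne0$, we expand the gradient at the origin, viewed as a complex number:
$$-\nabla\Xi_w(0)=\int\tau^{-\kappa}(1+wZ)^{1/2}(1+w\bar Z)^{-1/2}d\tau=\sum_{k,l\ge0}\binom{1/2}k\binom{-1/2}lw^{k+l}\int\tau^{-\kappa}Z^k\bar Z^l\,d\tau.$$
Let $k_0$ and $l_0$ be the sums of the positive and of the negative parts of $\kappa_2,\dots,\kappa_m$. The last integral vanishes unless $k\ge k_0$ and $l\ge l_0$, and it is a positive integer at $(k_0,l_0)$. None of the binomial coefficients vanishes. Hence the coefficient of $w^{k_0+l_0}$ is nonzero, and $\eta\ne0$ for all small $w>0$. Fix such a $w$.

Finally, substitute $\tau_\mu'=\tau_\mu e^{2\pi\mathrm i(\vartheta_\mu-\vartheta_1)}$. Since $\sum\kappa_\mu=1$, we get $X_\tau(z)=A'\eta^{-1}Y_w(\tau')$. The claim follows from (7) by scaling, and it is immediate if $A=0$. $\square$

In the next two lemmas $\mathcal T\in\mathcal C^m_t(\Lambda)$, and the constants depend only on $m$, $\Lambda$ and $W$. Define
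$$V_p(y)=\int\check W(y+pz,z)\,dz,\qquad\text{so that}\qquad\hat V_p(\xi)=W(\xi,-p\xi).$$
The function $W$ does not vanish identically on any line through the origin. By continuity, $\|V_p\|_2\simeq1$ for $|p|\le\Lambda$.

**Lemma 2.** *For $|s-t|\le1/(2\Lambda)$ and $y_\nu=N(x_1-\gamma_\nu(s))$,*
$$\mathcal T_j(x_1,s)=N\sum_\nu g_\nu(s)V_{\gamma_\nu'(s)}(y_\nu)+O\Big(\sum_\nu(1+|y_\nu|)^{-4}+N^{-4}(1+|x_1|)^{-4}\Big).\tag{8}$$
*If $h_j\le1/(4\Lambda^2)$ and $j$ is large, then $\|\mathbb 1_{\mathcal M_j}\mathcal T_j\|_2^2\simeq Nh_j$.*

**Proof.** We have $\mathcal T_j=\mathcal T*N^2\check W(N\cdot)$. The part of $\mathcal T$ in $|x_2-t|\ge1/\Lambda$ lies at distance $\gtrsim1+|x_1|$ from $(x_1,s)$, and it gives the last error term. The $\nu$-th graph contributes
$$N\int\check W\big(y_\nu+N[\gamma_\nu(s)-\gamma_\nu(s-z/N)],\,z\big)\,g_\nu(s-z/N)\,dz,$$
where the range of integration contains $|z|<N/(2\Lambda)$. The quantity $N[\gamma_\nu(s)-\gamma_\nu(s-z/N)]$ is at most $\Lambda|z|$ in modulus and equals $\gamma_\nu'(s)z+O(z^2/N)$. The mean value theorem and the rapid decay of $\check W$ and $\nabla\check W$ now give (8).

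The remainder in (8) has norm $O(N^{-1/2})$ in $L^2(dx_1)$. For $|s-t|\le1/(4\Lambda^2)$, the graphs are $1/(2\Lambda)$-separated and $|g_1(s)|\ge1/(2\Lambda)$. Thus $\int|\mathcal T_j(x_1,s)|^2dx_1\simeq N$ for large $j$. $\square$

**Lemma 3.** *Let $f$ be the $(k,l)$ slice of $\mathcal T_j$, for a cell in a shell $i\le j$. Put $\sigma_\nu=\sigma_{k,l}(\gamma_\nu(t))$ and $\sigma=\sum_\nu\sigma_\nu$. Then $|f|\lesssim N^3\sigma$ on $\mathbb R$. For $|s-t|\le1/(2\Lambda)$,*
$$f(s)=\sum_\nu A_\nu(s)e^{-2\pi\mathrm i\omega_k\gamma_\nu(s)}+O\Big(\frac bN\,\sigma\,(1+b|s-t|)^2\Big),$$
*where $A_\nu(s)=g_\nu(s)\,W\big(\omega_k/N,-\omega_k\gamma_\nu'(s)/N\big)E_{k,l}(\gamma_\nu(s))$.*

**Proof.** Since $b\le N$, the convolution formula, (3) and (4) give
$$|f|\lesssim N\sup_{|x|\le1}\sigma_{k,l}(x)\lesssim Nb^2\sigma.$$
For the expansion, integrate (8) against $\overline{e_{k,l}}$. In the main term use
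$$|E_{k,l}(x+y/N)-E_{k,l}(x)|\lesssim(b/N)(1+|y|)^3\sigma_{k,l}(x)$$
and the formula for $\hat V_p$. By (4), the remainder of (8) contributes $O(N^{-1}\sum_\nu\sigma_{k,l}(\gamma_\nu(s)))$. One more application of (4) replaces $\gamma_\nu(s)$ by $\gamma_\nu(t)$ in the error terms. $\square$

## 4. Inpainting on the line

In this section all constants depend only on $m$.

### 4.1. An orthonormal basis for chirps

Let $n\ge n_*$ be a power of two, where $n_*=n_*(m)$ is sufficiently large, and let $L$ be a positive multiple of $n$. Set
$$q=n^4,\qquad Q=q^{m-1}=2^{r_0},\qquad p'=n\lfloor p/n\rfloor.$$
A *check* is a pair $(p,\tau)$ in which $p\in\mathbb Z\setminus n\mathbb Z$ and each $\tau_\mu$ is a $q$-th root of unity. Its *sites* are $p,\,p'+L,\dots,p'+mL$.

For each such $p$ there are $Q$ checks. We identify them, in any fixed order, with the $Q$ wavelet indices of level $r_0$ whose centers lie in $p+(2m+1)L+[0,1)$. Define an operator $B$ from scaling sequences to wavelet sequences by
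$$(Bc)_{(p,\tau)}=\frac nQ\big(c_p-X_\tau(c_{p'+L},\dots,c_{p'+mL})\big),$$
with $Bc=0$ at all other wavelet indices.

If $q>\binom m2+1$, then $1$, $\tau^{-\kappa}$ and $\tau^{-\kappa}\tau_\mu$ $(2\le\mu\le m)$ are distinct characters of the finite group of $\tau$'s. By their orthogonality, $B^*B$ is diagonal, with entries $O(n^3/Q)=O(1/n)$. So we may define
$$\Gamma=(\mathrm{Id}-B^*B)^{1/2},\qquad K=B(\mathrm{Id}+\Gamma)^{-1}B^*,\qquad U=\begin{pmatrix}\Gamma&-B^*\\B&\mathrm{Id}-K\end{pmatrix}.$$
Here $\Gamma$ is diagonal, with entries $\Gamma_p\in[\frac12,1]$. Direct computation gives $(\mathrm{Id}-K)B=B\Gamma$ and $(\mathrm{Id}-K)^2=\mathrm{Id}-BB^*$, so $U$ is unitary.

Let $\mathcal B(n,L)$ be the orthonormal basis of $L^2(\mathbb R)$ in which $f=(c,y)$ has the coefficients $U(c,y)$. Every row of $U$ has finitely many nonzero entries, so its elements are band-limited Schwartz functions. Write $J(f)=J(c,y)=\|U(c,y)\|_1$.

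The entries of $B$ are $O(n/Q)$. Each check has $m+1$ sites, and each site belongs to at most $mnQ$ checks. Hence $\|B\|_{1\to1}\lesssim n^2$ and $\|B^*\|_{1\to1}\lesssim n/Q$. For $n_*$ large, it follows that
$$\|B^*\|_{1\to1}+\|K\|_{1\to1}\le\tfrac12,\qquad J(c,y)\le Cn^2\|c\|_1+2\|y\|_1.\tag{9}$$
Since $K$ is self-adjoint, also $\|K\|_{\infty\to\infty}\le\frac12$. The operator $U^*$ is bounded on $\ell^1$ as well, so $J(c,y)$ is finite exactly when $(c,y)\in\ell^1$.

Let the missing set be an interval $I$ with $|I|+3n\le L$. We use the following sets:

- $I'$ is the set of points within distance $4mL$ of $I$;
- $G_0$ is the set of integers within distance $n$ of $I$;
- $G_1$ is the set of wavelet indices $(r,p)$ with center within distance $n2^{-r/2}$ of $I$;
- $G_2$ is the set of wavelet indices of level $r_0$ with center in $I'$.

**Proposition 1.** *Let $f=(c,y)\in\ell^1$. Suppose that $A\in\mathbb C$, $\rho\ge0$, $\delta\in[0,1]$ and a real function $\vartheta$ satisfy*
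$$|c_p-Ae^{2\pi\mathrm i\vartheta(p)}|\le\rho\quad(p\in I'\cap\mathbb Z),\qquad\Big|\vartheta(p)-\sum_\mu\kappa_\mu\vartheta(p'+\mu L)\Big|\le\delta\quad(p\in G_0).$$
*Put $a=|A|+\rho$, $\Delta=(n^{-1}+\delta)|A|+\rho$ and $D=\|y\|_{\ell^1(G_1\cup G_2)}$. If $f+u$ is an $\varepsilon$-minimizer for $f$ in the basis $\mathcal B(n,L)$, then*
$$\|u\|_2^2\lesssim|I|\,a\Delta+n^8a^2+D^2+\varepsilon^2.$$

### 4.2. Proof of Proposition 1

By (1) and (9), deleting the coefficients of $f$ in $G_1\cup G_2$ replaces $\varepsilon$ by $\varepsilon+4D$. So we may assume that $y=0$ on $G_1\cup G_2$. Note that $a/n\le\Delta\le2a$.

We first study the problem in which the coefficients in $G_0$ and $G_1$ are free and all others are fixed. We then compare it with the true problem.

**Step 1: separation of variables.** Let $\mathcal A_0$ be the set of checks with a site in $G_0$. Let $\mathcal A_1$ be the set of checks that share a site with a check in $G_1$; it contains the checks in $G_1$.

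The center of a check exceeds each of its sites by an amount in $[(m+1)L,(2m+1)L+1)$. Two checks with a common site have centers less than $mL+1$ apart. Thus the centers in $\mathcal A_0$ are at least $\inf I-n+(m+1)L$, while those in $\mathcal A_1$ are less than $\sup I+n+mL+1$. Since $L\ge|I|+3n$, the sets $\mathcal A_0$ and $\mathcal A_1$ are disjoint.

Let $\dot c$ be supported in $G_0$ and let $\dot y\in\ell^1$ be supported in $G_1$. Then $U(\dot c,0)$ is supported in $G_0\cup\mathcal A_0$. The sequence $U(0,\dot y)$ is supported in $G_1\cup\mathcal A_1$ together with the sites of the checks in $G_1$. These two supports are disjoint, so
$$J(c+\dot c,y+\dot y)=J(c+\dot c,y)+J(c,y+\dot y)-J(c,y).$$

The same distance bounds show that $G_2$ contains $\mathcal A_1$ and every check that shares a site with a member of $\mathcal A_0$. Therefore $B^*y=0$ on $G_0$, and $y=Ky=0$ on $\mathcal A_0\cup G_1$. Also, all sites of the checks in $\mathcal A_0\cup G_1$ lie in $I'$, where $|c_p|\le a$.

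Two sites of one check are more than $L-n\ge|I|+2n$ apart, so no check has two sites in $G_0$. We conclude that
$$J(c+\dot c,y+\dot y)=\text{const}+\sum_{p\in G_0}\Phi_p(c_p+\dot c_p)+\Psi(\dot y),\qquad\Psi(\dot y)=J(c,y+\dot y).\tag{10}$$
Here $\Phi_p(\zeta)$ is $\Gamma_p|\zeta|$ plus the sum of $|Bc|$ over the checks having $p$ as a site, evaluated with $c_p$ replaced by $\zeta$.

**Step 2: the scaling coefficients.** Fix $p\in G_0$ and $\zeta\in\mathbb C$, and put $\epsilon_p=\Phi_p(\zeta)-\min\Phi_p$. The function $\Phi_p$ is a sum of terms $\lambda|\zeta-Y|$ with $\lambda>0$ and $|Y|\le Ca$, and the weights $\lambda$ add up to at least $\frac12$. Comparison with $\Phi_p(0)$ gives $|\zeta|\le2Ca+2\epsilon_p$. Hence
$$|\zeta-c_p|\lesssim a+\epsilon_p.\tag{11}$$

For $p\notin n\mathbb Z$ there is a better bound. In this case
$$\Phi_p(\zeta)=\Gamma_p|\zeta|+n\cdot\frac1Q\sum_\tau\big|\zeta-X_\tau(c_{p'+L},\dots,c_{p'+mL})\big|.$$
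Replace each $c_{p'+\mu L}$ by $Ae^{2\pi\mathrm i\vartheta(p'+\mu L)}$, and then replace the average by the integral over the torus. The integrand is $C|A|$-Lipschitz in $\tau$, so the average changes by $O(\rho+|A|/q)$, uniformly in $\zeta$.

Let $A'=A\exp(2\pi\mathrm i\sum_\mu\kappa_\mu\vartheta(p'+\mu L))$ and $d=|\zeta-A'|$. Since $\Phi_p(\zeta)-\Phi_p(A')\le\epsilon_p$, Lemma 1 yields
$$d^2\lesssim(|A|+d)\Big(\rho+\frac{|A|}q+\frac{|A|+\epsilon_p}n\Big)\lesssim(|A|+d)(\Delta+\epsilon_p).$$
The hypotheses also give $|A'-c_p|\le\rho+2\pi\delta|A|\lesssim\Delta$. It follows that
$$|\zeta-c_p|^2\lesssim a\Delta+a\epsilon_p+\epsilon_p^2,\qquad p\in G_0\setminus n\mathbb Z.\tag{12}$$

**Step 3: the wavelet coefficients.** Let $\Pi$ be the coordinate projection onto $G_1$. On $G_1$, the sequence $U(c,y+\dot y)$ equals $\Pi Bc+(\mathrm{Id}-\Pi K)\dot y$. This vanishes at
$$y^*=-\sum_{k\ge0}(\Pi K)^k\Pi Bc.$$
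The sequence $y^*$ is supported on the checks in $G_1$, of which there are $O(Q(|I|+n))$. Therefore
$$\|y^*\|_\infty\lesssim na/Q,\qquad\|y^*\|_2^2\lesssim(|I|+n)n^2a^2/Q\le(|I|+n)a\Delta.\tag{13}$$
With $z=\dot y-y^*$, the triangle inequality and (9) give
$$\Psi(\dot y)-\Psi(y^*)\ge\|z-\Pi Kz\|_1-\|(\mathrm{Id}-\Pi)Kz\|_1-\|B^*z\|_1\ge\tfrac12\|z\|_1.\tag{14}$$

**Step 4: comparison with the true problem.** Choose $c^*$, supported in $G_0$, so that $c_p+c_p^*$ minimizes $\Phi_p$. By (11), $|c_p^*|\lesssim a$. Let $v$ be the function with coefficients $(c^*,y^*)$. The decay of $\varphi$ and $\psi$ gives
$$\|\mathbb 1_{I^c}\varphi_p\|_{BV}\lesssim(1+\operatorname{dist}(p,I^c))^{-2},\qquad\|\mathbb 1_{I^c}\psi_{r_0,p}\|_{BV}\lesssim Q^{1/2}(1+\operatorname{dist}(p,QI^c))^{-2}.$$
The first bound sums to $O(n)$ over $G_0$. The second sums to $O(nQ)$ over the indices of level $r_0$ in $G_1$. By (13), $\|\mathbb 1_{I^c}v\|_{BV}\lesssim n^2a$, and so $J(\mathbb 1_{I^c}v)\lesssim n^4a$ by (2) and (9). Since $f+\mathbb 1_Iv$ is admissible,
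$$J(f+u)\le J(f+v)+Cn^4a+\varepsilon.\tag{15}$$

Now let $(\dot c,\dot y)$ be the coefficients of $u$ in $G_0\cup G_1$. As $u$ is supported in $I$,
$$|\langle u,\psi_{r,p}\rangle|\lesssim\|u\|_2\,(1+\operatorname{dist}(p,2^rI))^{-4},$$
and likewise for $\varphi_p$. The remaining coefficients of $u$ thus have $\ell^1$ norm at most
$$C\|u\|_2\sum_{r\ge0}(n2^{r/2})^{-3}\lesssim n^{-3}\|u\|_2.$$
From (9) and (15) we get
$$\mathcal E:=J(c+\dot c,y+\dot y)-J(f+v)\lesssim\varepsilon+n^4a+n^{-1}\|u\|_2.\tag{16}$$

By (10), $\mathcal E$ is the sum of the nonnegative numbers $\epsilon_p$, taken at $\zeta=c_p+\dot c_p$, and $\Psi(\dot y)-\Psi(y^*)$. Apply (11) at the multiples of $n$ in $G_0$, of which there are at most $|I|/n+3$. Apply (12) on the rest of $G_0$, and (13) and (14) on $G_1$. This gives
$$\|u\|_2^2\lesssim(|I|+n)a\Delta+a\mathcal E+\mathcal E^2+n^{-6}\|u\|_2^2.$$
Use $a\mathcal E\le a^2+\mathcal E^2$ and insert (16). The resulting term $Cn^{-2}\|u\|_2^2$ is absorbed on the left when $n_*$ is large. $\square$

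## 5. Inpainting in the plane

Fix a nonincreasing sequence $(H_i)_{i\ge0}$ and a nondecreasing sequence of powers of two $n_i\ge n_*$ such that
$$4^{-i}\le H_i=o(4^{-i/m}),\qquad n_i\to\infty,\qquad n_i^{4m+5}\lesssim2^i.\tag{17}$$
Put $\Omega_i=n_i^94^i$ and $Q_i=n_i^{4(m-1)}$. Let $L_i$ be the least multiple of $n_i$ with $L_i\ge2\Omega_iH_i+3n_i$. Then
$$L_i\le3\Omega_iH_i,\qquad b_iH_i\lesssim2^{-i/m},\qquad Q_i\Omega_i\lesssim8^i.\tag{18}$$
We define $\Theta$ as the collection of all functions
$$e_{k,l}(x_1)\,\Omega_i^{1/2}\theta(\Omega_ix_2),\qquad\text{cell $k$ in shell $i$},\quad l\ge0,\quad\theta\in\mathcal B(n_i,L_i).$$
This is an orthonormal basis of $L^2(\mathbb R^2)$ consisting of band-limited Schwartz functions. It is tempered by Lemma 4 in the Appendix. In particular, $\|\Theta^*\mathcal T_j\|_1<\infty$.

### 5.1. Proofs of Theorems 1 and 2 (recovery)

Both theorems follow from one estimate, which is proved in the next subsection.

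**Proposition 2.** *Fix $\Lambda$ and an integer $j_0$ with $4^{j_0}\ge16\Lambda$, and set*
$$\Upsilon_j=\max_{j-j_0\le i\le j}\big(n_i^{-1}+4^iH_i^m+2^{-i/m}\big).$$
*For all large $j$, if $\mathcal T\in\mathcal C^m_t(\Lambda)$, $N^{-1}\le h_j\le H_j$, and $R$ is an $\varepsilon$-minimizer for $\mathcal T_j$ in $\Theta$, then*
$$\|R-\mathcal T_j\|_2^2\lesssim Nh_j\Upsilon_j+\varepsilon^2.$$
*The constant and the threshold for $j$ depend only on $m$, $\Lambda$, $W$ and the sequences in (17).*

Since $Nh_j\ge1$, Lemma 2 turns this into $\operatorname{err}(R)^2\lesssim\Upsilon_j+\varepsilon^2$.

For Theorem 2, replace $H_i$ by $\max(4^{-i},\sup_{i'\ge i}H_{i'})$, which is still $o(4^{-i/m})$. Any choice of $(n_i)$ as in (17) then gives $\Upsilon_j\to0$.

For Theorem 1, transversality and the condition on the density imply that $\mathcal T\in\mathcal C^m_t(\Lambda)$ for some $\Lambda$. Take $H_i=2^{-\alpha i}$ and $n_i\simeq2^{i/(4m+5)}$. Since $\alpha m\ge3$, we have $4^iH_i^m\le2^{-i}$. Hence $\Upsilon_j\lesssim2^{-j/(4m+5)}$. $\square$

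#### 5.1.1. Proof of Proposition 2

Write $h=h_j$ and $u=R-\mathcal T_j$. For a cell in shell $i$ we drop the index $i$ from $b,n,L,\Omega$. We rescale each slice $f$ to $\tilde f=\Omega^{-1/2}f(\cdot/\Omega)$. The missing interval becomes $I=[\Omega(t-h),\Omega(t+h)]$, and $\|\Theta^*R\|_1$ is the sum of the norms $J$ of the rescaled slices of $R$.

Let $\varepsilon_{k,l}$ be the amount by which the $(k,l)$ slice of $R$ exceeds the minimum of its one-dimensional problem. Replacing finitely many slices by minimizers preserves admissibility. Therefore $\sum\varepsilon_{k,l}\le\varepsilon$, and so $\sum\varepsilon_{k,l}^2\le\varepsilon^2$.

If $i>j$, the slice of $\mathcal T_j$ vanishes and $\|u_{k,l}\|_2\le\varepsilon_{k,l}$. If $i\le j$, then $h\le H_i$, so $|I|+3n\le L$. We will show that in this case
$$\|u_{k,l}\|_2^2\lesssim h\Big(\Upsilon_j\sigma^2+\sum_{\nu\ne\nu'}\sigma_\nu\sigma_{\nu'}\Big)+\varepsilon_{k,l}^2,\tag{19}$$
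in the notation of Lemma 3, and that the sum over $\nu\ne\nu'$ can be omitted when $i<j-j_0$.

This implies the proposition. Indeed, (5) gives $\sum_l\sigma^2\lesssim b$. For $i\ge j-j_0$ and $\nu\ne\nu'$, it gives $\sum_l\sigma_\nu\sigma_{\nu'}\lesssim b\cdot b^{-2}\lesssim b\,\Upsilon_j$. Finally, the lengths $b$ of the cells in the shells $i\le j$ add up to $2N$.

**Case 1: $j-j_0\le i\le j$.** The slice $f$ of $\mathcal T_j$ has spectrum in $[-N/2,N/2]$. For large $j$ we have $\Omega\ge3N/2$, since $n_i\to\infty$. Hence $\tilde f$ has coefficients $c_p=\Omega^{-1/2}f(p/\Omega)$ and $y=0$.

By (18), every $p\in I'$ satisfies $|p/\Omega-t|\lesssim H_i$. For $|s-t|\lesssim H_i$, (3) and (4) give
$$|A_\nu(s)|\lesssim\sigma_\nu,\qquad|A_\nu(s)-A_\nu(t)|\lesssim bH_i\sigma_\nu.$$
Choose $\nu_0$ with $\sigma_{\nu_0}$ maximal, and set
$$A=\Omega^{-1/2}A_{\nu_0}(t),\qquad\vartheta(p)=-\omega_k\gamma_{\nu_0}(p/\Omega).$$
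Since $b/N\le bH_i\lesssim\Upsilon_j$, Lemma 3 verifies the first hypothesis of Proposition 1 with
$$\rho\lesssim\Omega^{-1/2}\Big(\Upsilon_j\sigma+\sum_{\nu\ne\nu_0}\sigma_\nu\Big).$$
By (6), (18), $|p-p'|<n$ and $|\omega_k|\le4^i$, the second hypothesis holds with
$$\delta\lesssim4^i\big(n/\Omega+H_i^m\big)\lesssim\Upsilon_j,$$
which is at most $1$ for large $j$.

Thus $a\lesssim\Omega^{-1/2}\sigma$, and $\Delta$ obeys the same bound as $\rho$. Moreover,
$$n^8a^2\lesssim\frac{\sigma^2}{n4^i}\lesssim\frac{h\sigma^2}n,$$
because $h\ge N^{-1}$. Since $|I|=2\Omega h$ and $\sigma\lesssim\sigma_{\nu_0}$, Proposition 1 gives (19).

**Case 2: $i<j-j_0$.** Now $|\xi_1|\le N/(32\Lambda)$ on the support of $\hat e_{k,l}$. By the support condition on $W$, all $A_\nu$ vanish and $f$ has spectrum in $N/16\le|\xi_2|\le N/2$. So the scaling coefficients of $\tilde f$ vanish unless $\Omega\gtrsim N$. Its wavelet coefficients vanish except on the boundedly many levels with $2^r\Omega\simeq N$.

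Put $\ell=2^{-j/(2m)}/b$. Since $b\le2^{j/m}$, we have $h+N^{-1/2}\lesssim\ell$. We claim that every nonzero coefficient indexed by $I'\cap\mathbb Z$, $G_1$ or $G_2$ has its center within $C\ell$ of $t$, in the original variable.

- For $G_1$, the distance is at most $h+n\Omega^{-1/2}(2^r\Omega)^{-1/2}\lesssim h+N^{-1/2}$.
- For $I'\cap\mathbb Z$ and $G_2$, the distance is $O(H_i)$. A nonzero coefficient there forces $Q_i\Omega_i\gtrsim N$, so $2^i\gtrsim2^{2j/3}$ by (18). Then $bH_i\lesssim2^{-2j/(3m)}$, and hence $H_i\lesssim\ell$.

We have $b\ell\le1$ and $\ell\to0$. By Lemma 3 and the rapid decay of $\varphi$ and $\psi$, each of these coefficients is therefore
$$O\big((2^r\Omega)^{-1/2}(b/N)\,\sigma\big),$$
where $r=0$ for scaling coefficients. There are $O(N\ell)$ such wavelet coefficients, so
$$D^2\lesssim\big(N\ell\cdot N^{-1/2}(b/N)\sigma\big)^2=2^{-j/m}\sigma^2/N\le h\Upsilon_j\sigma^2.$$

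Apply Proposition 1 with $A=0$, $\vartheta=0$ and $\delta=0$. Either we can take $\rho=0$, or $\Omega\gtrsim N$ and $\rho\lesssim\Omega^{-1/2}(b/N)\sigma$. Since $n^8b^2\lesssim N$, in both situations
$$(|I|+n^8)\rho^2\lesssim h\sigma^2n^8b^2/N^2\lesssim h\sigma^2/N\le h\Upsilon_j\sigma^2.$$
This proves (19) without the sum over $\nu\ne\nu'$. $\square$

### 5.2. Proof of Theorem 3 (lower bound)

There is $c_0>0$ such that $h=h_j\ge c_0N^{-1/m}$ for infinitely many $j$. Consider such a $j$, sufficiently large. We construct two curves that differ only inside the gap.

Let $\mathcal T$ be arc length on the circle $|x|=\frac12$, and let $\gamma(s)=(\frac14-s^2)^{1/2}$ be its right branch. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac14,\frac14]$. Define $\widetilde{\mathcal T}$ by replacing $\gamma$ with
$$\tilde\gamma(s)=\gamma(s)+\lambda N^{-1}\chi(s/h),$$
keeping the same density with respect to $ds$. Then $\|\tilde\gamma-\gamma\|_{C^m}\lesssim\lambda c_0^{-m}$. For a small fixed $\lambda>0$, the new curve has nonvanishing curvature, and both measures belong to $\mathcal C_0^m(\Lambda)$ with $\Lambda$ independent of $j$.

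For $|s|\le h/4$, the main terms of (8) for the two measures differ only by a translation of one profile $V_{\gamma'(s)}$ by $\lambda$. The norm $\|V_p-V_p(\cdot-\lambda)\|_2$ is positive and continuous in $p$. Hence
$$\|\mathcal T_j-\widetilde{\mathcal T}_j\|_2\gtrsim(Nh)^{1/2}.$$

Take $\chi_1\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac34,\frac34]$, and put
$$v=(1-\chi_1(x_2/h))(\mathcal T_j-\widetilde{\mathcal T}_j).$$
The supports of $v$ and of $\mathcal T-\widetilde{\mathcal T}$ are at least $h/4$ apart, and $Nh\ge c_02^j$. By the rapid decay of $\check W$ and its derivatives, every Schwartz seminorm of $v$ is $O(2^{-Mj})$ for every $M$. Since $F$ is tempered, the same holds for $\varepsilon_j:=2\|F^*v\|_1$. For all other $j$ we set $\varepsilon_j=0$.

Let $\widetilde R$ be a minimizer for $\widetilde{\mathcal T}_j$. Outside $\mathcal M_j$ we have $\widetilde{\mathcal T}_j+v=\mathcal T_j$. By (1), $R=\widetilde R+v$ is thus an $\varepsilon_j$-minimizer for $\mathcal T_j$. Moreover,
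$$\|R-\mathcal T_j\|_2+\|\widetilde R-\widetilde{\mathcal T}_j\|_2\ge\|\mathcal T_j-\widetilde{\mathcal T}_j\|_2-\|v\|_2\gtrsim(Nh)^{1/2}.$$
By Lemma 2, at least one of the two reconstructions has relative error bounded below by a positive constant. $\square$

## Appendix A. Additional proofs

**Lemma 4.** *The basis $\Theta$ is tempered.*

**Proof.** Let $f$ be a Schwartz function. By (2) and (9),
$$\|\Theta^*f\|_1\lesssim\sum_{k,l}n_i^2\,\Omega_i^{1/2}\big(\|f_{k,l}\|_1+\|f_{k,l}'\|_1\big),$$
where $i$ is the shell of cell $k$. Write $f_{k,l}(s)$ as the integral of the partial Fourier transform of $f$ against $\overline{\hat e_{k,l}}$, and integrate the cosine by parts twice. For every $M$, this gives a continuous Schwartz seminorm $\|\cdot\|_{(M)}$ such that
$$|f_{k,l}(s)|+|f_{k,l}'(s)|\le b_i^{5/2}\,4^{-Mi}(1+l)^{-2}(1+|s|)^{-2}\|f\|_{(M)}.$$
Shell $i$ has $O(4^i)$ cells, and $b_i$, $n_i$ and $\Omega_i$ are all $O(8^i)$. For $M$ large, the sum is therefore at most $C\|f\|_{(M)}$. $\square$
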